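# Provable Encoding for Noisy ICA, and a Sharp Threshold for Inference in Mixtures of $2^n$ Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arora, Ge, Moitra and Sachdeva showed how to learn $A$ and $\Sigma$ from samples $y=Ax+\eta$, where $x$ is uniform on $\{\pm1\}^n$ and $\eta\sim N(0,\Sigma)$, and they interpreted this model as an autoencoder. Their algorithm finds the decoder. We ask when there is an efficient *encoder*, which draws $x$ from its posterior given a typical sample $y$. Let $\beta$ be the smallest eigenvalue of $A^T\Sigma^{-1}A$, and let $\kappa\le n$ be the condition number of this matrix. We show that there is a computational threshold at $\beta=2\ln\kappa$.

If $\beta\ge(2+\alpha)\ln\kappa+O(\ln\ln n)$, then for every such $A$ and $\Sigma$ we can encode, denoise optimally and evaluate the likelihood in time $n^{O(1/\alpha)}$. If $\kappa$ is any fixed power of $n$ and $\beta=(2-\alpha)\ln\kappa$, each of these tasks is as hard as worst-case lattice problems. The main step is a structure theorem: two independent posterior samples differ by small clusters that barely interact, even when the interactions between coordinates are dense and polynomially large.

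## 1 Introduction

We study inference in the basic model of noisy Independent Component Analysis (ICA). A sample is $y=Ax+\eta$, where $A$ is an invertible $n\times n$ matrix, $x$ is uniform on $\{\pm1\}^n$, and $\eta\sim N(0,\Sigma)$ is independent of $x$, with $\Sigma\succ0$. Arora, Ge, Moitra and Sachdeva [AGMS] proved that $A$ and $\Sigma$ can be learned in polynomial time. Suppose this has been done and a new sample arrives. When can we efficiently work out what it says about $x$?

Put $J=A^T\Sigma^{-1}A$ and $h=A^T\Sigma^{-1}y$. The law of $h$ given $x$, and the posterior of $x$ given $y$, are
$$h\sim N(Jx,J),\qquad \mu_h(x)=\frac1{Z(h)}\exp\Big(h\cdot x-\tfrac12x^TJx\Big).\tag{1}$$
We write $\mathcal J(\beta,\kappa)$ for the set of $n\times n$ matrices with $\beta I\preceq J\preceq\kappa\beta I$. Thus $\beta$ is the signal-to-noise ratio in the worst direction. The model is presented in [AGMS] in three ways, and our question has a meaning in each.

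In *ICA*, the question is how to recover the sources once the mixing matrix is known. Finding the most likely $x$ is NP-hard for worst-case $y$ [Ver], but our $y$ comes from the model. Rounding $A^{-1}y$ recovers $x$ once $\beta$ exceeds $2\ln n$. For an i.i.d. Gaussian matrix, Papailiopoulos [Pap] reaches the threshold for exact recovery in polynomial time. With more noise, errors can be unavoidable, and the best estimates are read off the posterior. Rounding is then suboptimal. For example, if $J$ consists of blocks $\beta\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, its bit error rate is $e^{-(3/4+o(1))\beta}$, while the optimum is $O(e^{-\beta})$. Posterior samplers for linear models are known for random or restricted-isometry designs [MW, KSTZ], but a mixing matrix need not be of either kind.

As a *Gaussian mixture*, the model has $2^n$ components, and its density at $y$ is $2^{-n}Z(h)$ times the density of $N(0,\Sigma)$. Evaluating a likelihood, or carrying out the E-step of EM, therefore means computing with the Ising model $\mu_h$. This can be done for every $h$ when $\lambda_{\max}(J)-\lambda_{\min}(J)<1$ [EKZ], and that condition is tight for worst-case inputs [GKK]. Bruna and Han [BH] single out $\beta$ and $\kappa$ as the parameters governing posterior sampling, and on the hypercube they obtain the same condition. Strong external fields are known to help on graphs of bounded degree [EEGP], and when all small principal submatrices of the interaction have small norm [BER]. Matrices in $\mathcal J(\beta,\kappa)$ need have neither property.

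Finally, the model is an *autoencoder*, analogous to a Restricted Boltzmann Machine (RBM) but with uniform mixing weights. The weights of an RBM cancel the quadratic term in (1), so its posterior is a product measure and encoding is trivial. Uniform weights make the sources independent, which is what the learning algorithm needs, but the quadratic term stays. We determine what this costs. Posterior sampling is known to be cryptographically hard for specially constructed priors [GJPPX]. Here the prior is uniform, so any hardness must come from the matrix.

### 1.1 Our results and techniques

To *encode* is to sample from $\mu_h$, to *denoise* is to compute its mean, and to *evaluate* is to compute $\ln Z(h)$.

**Theorem 1.1 (Main, informally).** *Fix $\alpha\in(0,1)$.*

1. *If $\beta\ge(2+\alpha)\ln\kappa+C\ln\ln n$, then for every $J\in\mathcal J(\beta,\kappa)$ a random sample can be encoded, denoised and evaluated to inverse polynomial accuracy in time $n^{O(1/\alpha)}$.*
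2. *If $\kappa=n^a$ for a fixed $a\in(0,1]$ and $\beta=(2-\alpha)\ln\kappa$, then none of these tasks can be done in polynomial time on $\mathcal J(\beta,\kappa)$, unless the shortest independent vectors problem can be approximated within a polynomial factor, on all lattices, in randomized polynomial time.*

The formal statements are Theorems 3.2 and 6.1. To our knowledge, the only earlier guarantees for all of $\mathcal J(\beta,\kappa)$ were $\beta(\kappa-1)<1$ and the rounding bound $\beta\gtrsim2\ln n$. Part 1 replaces the dimension in the rounding bound by the condition number. For well-conditioned models it lowers the required $\beta$ from order $\ln n$ to order $\ln\ln n$. We have not optimized $C$ or the exponent.

The location of the threshold has a simple explanation. Rounding leaves about a fraction $\delta=e^{-\beta/2}$ of the coordinates in doubt. A matrix with condition number $\kappa$ can add up about $\kappa$ coordinates and measure the sum accurately. When $\delta\kappa\gg1$, these sums behave like hidden variables, and we can impose hard equations on them. The work lies in showing that no matrix can do harm when $\delta\kappa\ll1$.

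Our algorithm anneals a Markov chain that flips whole *clusters* of coordinates. We analyze it by comparing two independent posterior samples. This approach goes back to the canonical paths of Jerrum and Sinclair [JS]. The closest uses are by Galanis and Štefankovič [GS], who derive weak Poincaré inequalities on graphs from the disagreements of two equilibrium samples, and by Bandeira, El Alaoui and Rödder [BER], who derive correlation bounds from their high overlap. That weak Poincaré inequalities suffice for annealing was shown by Huang, Mohanty, Rajaraman and Wu [HMRW].

In our setting the disagreements have no useful connected components, because all coordinates may interact. We instead merge groups of coordinates according to the angle between their images. We show that only polynomially many clusters can arise, that the large interactions cancel inside clusters, and that the remaining interaction has small operator norm. The last step concerns a random submatrix whose rows are chosen in a highly dependent way. We reduce it to independent choices using the Park–Pham theorem [PP, PV].

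## 2 Splitting the noise and forming clusters

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $B_j$ is the $j$-th column of $B$. Write $J=\beta I+B^TB$. We view $h$ as a summary of two observations,
$$z=x+\beta^{-1/2}g_0,\qquad r=Bx+g,$$
where $g_0$ and $g$ are independent standard Gaussian vectors.

**Claim 2.1.** *The vector $h=\beta z+B^Tr$ satisfies (1), and the law of $x$ given $(z,r)$ is $\mu_h$.*

**Proof:** We have $h=Jx+\sqrt\beta g_0+B^Tg$, and the noise term has covariance $J$. As a function of $x$, the likelihood $\exp(-\frac\beta2\|z-x\|^2-\frac12\|r-Bx\|^2)$ is proportional to $\mu_h(x)$. ∎

A *replica* is a fresh sample $x'\sim\mu_h$. Given $(z,r)$, the vectors $x$ and $x'$ are independent with law $\mu_h$. In particular, $(x',z,r)$ has the same law as $(x,z,r)$. Put
$$\omega=(x-x')/2,\qquad D=\operatorname{supp}\omega,\qquad\delta=e^{-\beta/2}.$$

**Lemma 2.2 (Spread Lemma).** *For every $S\subseteq[n]$, $\Pr[S\subseteq D]\le\delta^{|S|}$.*

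**Proof:** For $\sigma\in\{\pm1\}^S$, let $\pi_\sigma=\Pr[x_S=\sigma\mid z,r]$, and let $p_\sigma$ be the density of $(z,r)$ given $x_S=\sigma$. Then
$$\Pr[S\subseteq D]=\sum_\sigma\mathbb E[\pi_\sigma\pi_{-\sigma}]\le\sum_\sigma\mathbb E\sqrt{\pi_\sigma\pi_{-\sigma}}=2^{-|S|}\sum_\sigma\int\sqrt{p_\sigma p_{-\sigma}}.$$
Given $x_S$, the entries of $z_S$ are independent of each other and of $(z_{S^c},r)$, so each integral factors. Every entry of $z_S$ contributes $e^{-\beta/2}$. The remaining factor is at most $1$ by Cauchy–Schwarz. ∎

### 2.1 Clusters

Here and in Section 5, $\alpha\in(0,1]$ and $L$ is an integer exceeding a large absolute constant $L_0$. We assume
$$3n\le e^L,\qquad 1\le\Lambda\le e^L,\qquad\|B\|^2\le\Lambda,\qquad\delta\le\Lambda^{-1-\alpha/2}L^{-50}.\tag{2}$$
Set
$$\theta=L^{-9},\qquad\Delta=\Lambda L^{20},\qquad\rho=\Lambda^{-\alpha/2}L^{-25},\qquad s=\lceil L/\ln(1/\rho)\rceil.$$
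Then $8\Delta\delta\le\rho$, $s\le L$ and $\rho^s\le e^{-L}$.

**Definition 2.3.** A *pattern* is a nonzero $c\in\{0,\pm1\}^n$. Its *size* $|c|$ is the size of its support, and its *weight* is $w(c)=\max(1,\|Bc\|)$. Two patterns are *linked* if their supports are disjoint, both have size at most $s$, and
$$|\langle Bc,Bc'\rangle|\ge\theta\,w(c)\,w(c').$$
The *clusters* form the smallest family of patterns that contains every $\pm e_i$ and contains the sum of any two linked members.

Clusters depend on $B$ only through $B^TB$. The normalization by weights keeps their number small even when $B$ has long columns.

**Lemma 2.4.** *At most $2(8\Delta)^{k-1}$ clusters of size $k$ have a given coordinate in their support. There are $e^{O(L/\alpha)}$ clusters in all, and they can be listed in time $e^{O(L/\alpha)}$.*

**Proof:** If $c'$ is linked to $c$, then some $j\in\operatorname{supp}c'$ has $|\langle Bc,B_j\rangle|\ge\theta w(c)/L$. Since $\sum_j\langle Bc,B_j\rangle^2\le\Lambda w(c)^2$, for a given $c$ there are at most $\Lambda L^2/\theta^2=\Delta$ such $j$.

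Let $N_k$ be the largest number of clusters of size $k$ through one coordinate. Then $N_1=2$ and $N_k\le\Delta\sum_{0<l<k}N_lN_{k-l}$. This is the Catalan recursion, so $N_k\le2^k\Delta^{k-1}4^{k-1}$.

Clusters have size at most $2s$, so there are at most $n(8\Delta)^{2s}$ of them. Since $\ln(8\Delta)\le(2/\alpha)\ln(1/\rho)$, we have $s\ln(8\Delta)\le2L/\alpha+\ln(8\Delta)=O(L/\alpha)$. To list the clusters, add sums of linked pairs until nothing new appears. ∎

## 3 Our algorithm (and notation)

**Definition 3.1.** Consider a randomized algorithm that is given $J$ and a vector $h$ drawn from (1), with $x$ uniform.

- It is an *$\epsilon$-encoder* if it outputs $\tilde x$ such that $(\tilde x,h)$ is within total variation distance $\epsilon$ of $(x,h)$.
- It is an *$\epsilon$-denoiser* if it outputs $\tilde m\in[-1,1]^n$ with $\mathbb E\,\|\tilde m-\mathbb E[x\mid h]\|_\infty\le\epsilon$.
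- It is an *$\epsilon$-evaluator* if it outputs $\ln Z(h)$ to within $\epsilon$ with probability at least $1-\epsilon$.

Real numbers are kept to polynomially many bits, and we suppress the exponentially small rounding errors.

**Notation:** $x^S$ is $x$ with the coordinates in $S$ negated. Given a family $\mathcal S$ of subsets of $[n]$ and a measure $\mu$, the *flip chain* picks $S\in\mathcal S$ uniformly and moves from $x$ to $x^S$ with probability $\mu(x^S)/(\mu(x)+\mu(x^S))$.

**Step 1:** *If $\beta\ge2\ln(n/\epsilon)$, output $\operatorname{sign}(J^{-1}h)$. Otherwise set*
$$\Lambda=\kappa\beta,\qquad T=\lceil2000\,n^4\Lambda^2/\epsilon\rceil,\qquad\zeta=(\epsilon/4T)^2,\qquad L=L_0+\lceil\ln(3n/\zeta)\rceil.$$

**Step 2:** *Let $K=J-\beta I$ and $J_k=\beta I+(k/T)K$. Put $h_T=h$, and for $k=T,\dots,1$ draw*
$$h_{k-1}\sim N\big(J_{k-1}J_k^{-1}h_k,\ J_{k-1}-J_{k-1}J_k^{-1}J_{k-1}\big).$$
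*Let $\mu_k$ be the posterior in (1) for the pair $(J_k,h_k)$.*

**Step 3:** *Draw $\tilde x$ from the product measure $\mu_0$.*

**Step 4:** *For $k=1,\dots,T$, let $\mathcal S_k$ be the family of supports of the clusters for $J_k$, and update $\tilde x$ by $\lceil|\mathcal S_k|/\zeta\rceil$ steps of the flip chain for $\mathcal S_k$ and $\mu_k$. Output $\tilde x$.*

**Explanation:** Imagine that $h_0\sim N(\beta x,\beta I)$, and that $T$ independent increments with law $N(Kx/T,K/T)$ are added to it. Given $x$, this sequence is Markov, and Gaussian conditioning gives the backward transitions in Step 2. They do not involve $x$, so Step 2 produces exactly this sequence. In particular, each $h_k$ is a typical sample for $J_k$. Step 4 follows the posterior as the increments arrive.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $\epsilon\in(0,\frac12]$, $\alpha\in(0,1]$, $\kappa\ge1$, and*
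$$\beta\ge(2+\alpha)\ln\kappa+C\ln\ln(n/\epsilon).$$
*Then the algorithm above is an $\epsilon$-encoder for every $J\in\mathcal J(\beta,\kappa)$, and it runs in time $(n/\epsilon)^{O(1/\alpha)}$. There are also an $\epsilon$-denoiser and an $\epsilon$-evaluator with this running time.*

**Proof:** Each entry of $J^{-1}h-x$ is a centered Gaussian of variance at most $1/\beta$. So rounding fails with probability at most $ne^{-\beta/2}$, which justifies Step 1.

In the remaining case, $\kappa\le n/\epsilon$ and $\beta\le2\ln(n/\epsilon)$. Hence $T$ and $1/\zeta$ are polynomial in $n/\epsilon$, and $L=O(\ln(n/\epsilon))$. For large $C$ the hypothesis gives $\beta\ge(2+\alpha)\ln\Lambda+100\ln L$, so (2) holds for every $J_k$. The running time follows from Lemma 2.4.

Write $h_k-h_{k-1}=Kx/T+(K/T)^{1/2}g_k$ with $g_k$ standard Gaussian. Over the hypercube, $\ln(\mu_{k-1}/\mu_k)$ varies by at most
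$$\frac{\Lambda n}{2T}+2\sqrt n\,\|h_k-h_{k-1}\|\le\frac{5\Lambda n}{2T}+2\sqrt{\frac{n\Lambda}T}\,\|g_k\|.$$
This is at most $1$ when $\|g_k\|^2\le T/(16n\Lambda)$. Since $\mathbb E\|g_k\|^4\le3n^2$, we get $\mu_{k-1}\le e\mu_k$ except with probability $768n^4\Lambda^2/T^2\le\epsilon/2T$.

Condition on $h_0,\dots,h_T$. If $\mu_{k-1}\le e\mu_k$, then by Lemma 4.4, stage $k$ takes $\mu_{k-1}$ to within $\frac12\sqrt{8\zeta+4b_k}$ of $\mu_k$. Here $b_k$ is the probability that two samples from $\mu_k$ form a bad pair, and Theorem 5.1 gives $\mathbb E\,b_k\le3ne^{-L}\le\zeta$. Markov kernels contract total variation, so the errors of the stages add. By Jensen's inequality, the expected distance of the output from $\mu_T=\mu_h$ is at most $T(\epsilon/2T+2\sqrt\zeta)=\epsilon$.

The last assertion follows from the next lemma, after increasing $C$. ∎

The lemma is an average-case form of the usual equivalence between counting and sampling [JVV].

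**Lemma 3.3.** *Let $\beta\ge1$. On $\mathcal J(\beta,\kappa)$, each task in Definition 3.1 can be solved to accuracy $\epsilon$ with $\operatorname{poly}(n/\epsilon)$ calls to an algorithm for either of the others at accuracy $(\epsilon/n)^{O(1)}$.*

**Proof:** *From an encoder to a denoiser.* The average of $k$ runs of an $\epsilon'$-encoder has expected error at most $2\epsilon'+\sqrt{n/k}$.

*From a denoiser to an encoder and an evaluator.* Let $J'=J_{\ge i,\ge i}$ and $h'=h_{\ge i}-J_{\ge i,<i}\,x_{<i}$. Then $(x_{\ge i},h')$ follows model (1) for $J'$, and its posterior is the law of $x_{\ge i}$ given $(h,x_{<i})$. Padding $J'$ with a block $\beta I$, whose observations we simulate, returns it to $\mathcal J(\beta,\kappa)$.

Put $t=\epsilon/3n$, and draw $x_1,\dots,x_n$ in turn using a $t^3$-denoiser. The exact sequential sampler would supply correctly distributed inputs, so the two can be coupled to agree except with probability $nt^3$. This gives an encoder.

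Let $p_i$ be the true conditional probability of the value drawn at step $i$, and let $\tilde p_i$ be its estimate. Except with further probability $2nt$, we have $p_i\ge t$ and $|\tilde p_i-p_i|\le t^2$ for all $i$. Substituting $\tilde p_i$ for $p_i$ in
$$\ln Z(h)=h\cdot x-\tfrac12x^TJx-\sum_i\ln p_i$$
then gives error at most $2nt\le\epsilon$.

*From an evaluator to a denoiser.* We have $\partial_i\ln Z=\mathbb E[x_i\mid h]$ and $0\le\partial_i^2\ln Z\le1$. Put $t=\epsilon/7n$, and call a $t^2$-evaluator at $h$ and at every $h+te_i$. Since $J\succeq I$, each shift changes the law of $h$ by at most $t$ in total variation. So all calls succeed except with probability $2nt$. In that case the difference quotients, clipped to $[-1,1]$, have error at most $3t$. The expected error is at most $3t+4nt\le\epsilon$. ∎

The parameters need not be known in advance.

**Corollary 3.4.** *Assume the hypothesis of Theorem 3.2 with a larger $C$. From samples alone one can construct, with high probability, an $\epsilon$-encoder that takes $y$ as input, up to a fixed signed permutation of the sources. The time is polynomial in $(n/\epsilon)^{1/\alpha}$ and the norms of $A,A^{-1},\Sigma,\Sigma^{-1}$.*

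**Proof:** Theorem 3.1 of [AGMS] estimates $A$, up to a signed permutation of its columns, and $\Sigma$ to any inverse polynomial Frobenius error in this time. Choose the error so small that the estimated joint law of $(x,y)$ is within $\epsilon/3$ of the true one, and the estimate of $J$ is within $1$ in norm. That estimate lies in $\mathcal J(\beta-1,3\kappa)$. Apply its $\epsilon/3$-encoder and the triangle inequality. ∎

## 4 Framework for sampling with two replicas

In this section $\mu(x)\propto\exp(h\cdot x-\frac12x^TJx)$, where $h$ and the symmetric matrix $J$ are arbitrary. Let $\Psi(p,q)=pq/(p+q)$ and
$$\mathcal E^\mu_S(f)=\frac12\sum_x\Psi\big(\mu(x),\mu(x^S)\big)\big(f(x)-f(x^S)\big)^2.$$

**Theorem 4.1 ([EKZ, Theorem 1]).** *If $\nu(\tau)\propto\exp(\frac12\tau^TM\tau)$ on $\{\pm1\}^m$ and $0\preceq M\prec I$, then every $F$ satisfies $(1-\|M\|)\operatorname{Var}_\nu F\le\sum_a\mathcal E^\nu_{\{a\}}(F)$.*

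We apply this theorem to the signs of the pieces on which two samples differ.

**Definition 4.2.** A *decomposition rule* for $\mathcal S$ writes every $\omega\in\{0,\pm1\}^n$ as a sum of *pieces* $c_1,\dots,c_m$. These are patterns whose supports are disjoint members of $\mathcal S$. We require that for all signs $\tau_a$, the pieces of $\sum_a\tau_ac_a$ are the $\tau_ac_a$.

Let $G$ be the matrix with zero diagonal and $G_{ab}=c_a^TJc_b$ for $a\ne b$. A pair $(x,x')$ is *bad* if the matrix $G$ of $\omega=(x-x')/2$ has $\|G\|>1/8$. Otherwise it is *good*.

**Theorem 4.3.** *Fix a decomposition rule for $\mathcal S$, and let $b$ be the probability that two independent samples from $\mu$ form a bad pair. Then every $f$ satisfies*
$$\operatorname{Var}_\mu f\le4\sum_{S\in\mathcal S}\mathcal E^\mu_S(f)+\frac b2(\max f-\min f)^2.$$

**Proof:** We have $\operatorname{Var}_\mu f=\frac12\mathbb E(f(x)-f(x'))^2$, and bad pairs contribute at most the last term.

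Write $(x,x')=(\bar x+\omega,\bar x-\omega)$. Call two pairs equivalent if they have the same $\bar x$ and differ only in the signs of the pieces of $\omega$. Changing these signs conjugates $G$ by a diagonal sign matrix, so each class is entirely good or entirely bad.

Fix a good class and parametrize it by $\omega=\sum_a\tau_ac_a$. Since
$$\mu(x)\mu(x')\propto\exp\big(2h\cdot\bar x-\bar x^TJ\bar x-\omega^TJ\omega\big),$$
the conditional law of $\tau$ is $\nu(\tau)\propto\exp(-\tau^TG\tau)$. Theorem 4.1 applies with $M=I/4-2G$, which satisfies $0\preceq M\preceq I/2$.

Let $F(\tau)=f(x)$, so that $F(-\tau)=f(x')$. As $\nu$ is symmetric,
$$\tfrac12\mathbb E_\nu\big(F(\tau)-F(-\tau)\big)^2\le2\operatorname{Var}_\nu F\le4\sum_a\mathcal E^\nu_{\{a\}}(F).$$

Negating $\tau_a$ sends $(x,x')$ to $(x^S,x'^S)$, where $S=\operatorname{supp}c_a$. Multiply the last inequality by the probability of the class and sum over good classes. Each triple $(S,x,x')$ occurs at most once and $\Psi$ is homogeneous, so the total is at most
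$$2\sum_{S\in\mathcal S}\sum_x\big(f(x)-f(x^S)\big)^2\sum_{x'}\Psi\big(\mu(x)\mu(x'),\,\mu(x^S)\mu(x'^S)\big).$$
The function $\Psi$ is also concave, hence superadditive. So the inner sum is at most $\Psi(\mu(x),\mu(x^S))$. ∎

Such an inequality gives mixing from a warm start, as in [HMRW].

**Lemma 4.4.** *Start the flip chain from a distribution $\pi\le e\mu$. After $\lceil|\mathcal S|/\zeta\rceil$ steps, its law is within $\frac12\sqrt{8\zeta+4b}$ of $\mu$ in total variation.*

**Proof:** The transition operator $P$ is an average of orthogonal projections in $L^2(\mu)$, so $0\preceq P\preceq I$. The density after $j$ steps is $f_j=P^j(\pi/\mu)$, and it takes values in $[0,e]$. We have $\operatorname{Var}f_0\le2$ and
$$\operatorname{Var}f_j-\operatorname{Var}f_{j+1}=\langle f_j,(I-P^2)f_j\rangle\ge\langle f_j,(I-P)f_j\rangle=\frac1{|\mathcal S|}\sum_S\mathcal E^\mu_S(f_j).$$
So at some step $\sum_S\mathcal E_S^\mu(f_j)\le2\zeta$, and Theorem 4.3 gives $\operatorname{Var}f_j\le8\zeta+4b$. The variance never increases, and the total variation distance is at most half its square root. ∎

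## 5 Two replicas of the ICA posterior

We return to the setting of Section 2 and assume (2). Decompose $\omega$ greedily. Start with the patterns $\omega_ie_i$ for $i\in D$. While two current patterns are linked, replace the first such pair, in a fixed order on pairs of supports, by its sum.

The final pieces are clusters. Negating a final piece negates the intermediate patterns inside it and leaves the others alone. This changes no link, so the same merges occur. We therefore have a decomposition rule.

Write $v_a=Bc_a$. Since the supports are disjoint, $G_{ab}=\langle v_a,v_b\rangle$ for $a\ne b$.

**Theorem 5.1.** *Over the choice of $(x,z,r,x')$, we have $\Pr[\|G\|>1/8]\le3ne^{-L}$.*

We show in turn that the pieces are small, that their images are short, and that $G$ has small norm.

**Claim 5.2.** *Except with probability $ne^{-L}$, every piece has size at most $s$.*

**Proof:** By Lemmas 2.2 and 2.4, the probability that $D$ contains the support of a larger cluster is at most
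$$n\sum_{k>s}2(8\Delta)^{k-1}\delta^k\le4n\delta\rho^s\le ne^{-L}.\qquad∎$$

On this event, since no two pieces are linked,
$$|\langle v_a,v_b\rangle|<\theta\,w(c_a)\,w(c_b)\qquad(a\ne b).\tag{3}$$
The weights could still be as large as $\sqrt\Lambda$. But both replicas explain the same observation $r$, so a long $v_a$ would have to be cancelled by other pieces. The next lemma shows that (3) prevents this.

**Lemma 5.3.** *Except with probability $e^{-L}$, the following holds. If every piece has size at most $s$, then every piece has $\|v_a\|\le W:=5L^3$.*

**Proof:** Let $g'=r-Bx'$, which is standard Gaussian. Let $\xi=(x-\operatorname{sign}z)/2$ and $\xi'=(x'-\operatorname{sign}z)/2$. Each of $\xi,\xi'$ has independent symmetric entries in $\{0,\pm1\}$, each nonzero with probability at most $\delta$. Moreover,
$$\omega=\xi-\xi',\qquad 2B\omega=g'-g.$$

Fix a unit vector $u$. Put $t_j=\langle u,B_j\rangle$ and $Q=\{j:|t_j|>1\}$. Then $\sum_jt_j^2\le\Lambda$, so $|Q|\le\Lambda$. Consider three events.

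- **(a)** Both $|\langle u,g\rangle|$ and $|\langle u,g'\rangle|$ are at most $2L$. This fails with probability at most $4e^{-2L^2}$.
- **(b)** $|D\cap Q|<2L^2$. By Lemma 2.2, this fails with probability at most $(\Lambda\delta)^{2L^2}\le e^{-2L^2}$.
- **(c)** Both $|\sum_{j\notin Q}t_j\xi_j|$ and $|\sum_{j\notin Q}t_j\xi'_j|$ are at most $3L^2$. Since $\mathbb E\exp(\pm\sum_{j\notin Q}t_j\xi_j)\le\prod_j(1+\delta t_j^2)\le e$, this fails with probability at most $4e^{1-3L^2}$.

There are at most $(2n+1)^s\le e^{L^2}$ patterns of size at most $s$. So except with probability $9e^{-L^2}\le e^{-L}$, all three events hold for every $u=Bc/\|Bc\|$ with $|c|\le s$ and $Bc\ne0$.

Let $v_1$ be the longest image, and suppose $w=\|v_1\|\ge1$. Take $u=v_1/w$. By (a), $|\sum_jt_j\omega_j|=|\langle u,B\omega\rangle|\le2L$. Together with (c), this gives $|\sum_{j\in Q}t_j\omega_j|\le7L^2$.

Let $\mathcal I$ index $c_1$ and all pieces whose supports meet $Q$. By (b), $|\mathcal I|\le2L^2$. These pieces cover $D\cap Q$ and at most $2L^3$ other coordinates, each with $|t_j|\le1$. Hence
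$$\sum_{a\in\mathcal I}\langle u,v_a\rangle\le7L^2+2L^3.$$
The term $a=1$ equals $w$. By (3), every other term is at least $-\theta w$. So the sum is at least $w/2$, and $w\le5L^3$. ∎

Every entry of $G$ is now at most $\gamma:=\theta W^2=25L^{-3}$ in absolute value. However, $G$ can have polynomially many rows, so bounding its norm requires cancellation. We first treat rows chosen independently, by the decoupling method of Bourgain and Tzafriri [BT] (see also [Tro08]). We write $M_{Y,Y'}$ for a submatrix of $M$, and $M_Y=M_{Y,Y}$.

**Fact 5.4 (Matrix Chernoff, [Tro15, Theorem 5.1.1]).** *Let $X_i$ be independent positive semidefinite matrices of dimension at most $e^\ell$, with $\|X_i\|\le\lambda$. Then $\mathbb E\|\sum X_i\|\le2\|\sum\mathbb EX_i\|+\ell\lambda$.*

**Lemma 5.5.** *Let $M$ be a symmetric matrix with zero diagonal, indexed by a set $\Omega$ with $|\Omega|\le e^\ell$. Let $Y$ contain each $c\in\Omega$ independently with probability $p_c$, and let $\Pi=\operatorname{diag}(p_c)$. Suppose*
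$$\max_{c,c'}|M_{cc'}|\le\gamma,\qquad\max_c\sum_{c'}p_{c'}M_{cc'}^2\le\gamma^2,\qquad\|\Pi^{1/2}M\Pi^{1/2}\|\le\gamma.\tag{4}$$
*Then every fixed $Y_0\subseteq\Omega$ satisfies $\mathbb E\|M_{Y\cup Y_0}\|\le(4\ell+2|Y_0|+10)\gamma$.*

**Proof:** Let $R$ be a uniformly random subset of $\Omega$. Each off-diagonal position lies in $R\times R^c$ with probability $1/4$, so $\|M_Y\|\le4\,\mathbb E_R\|M_{Y\cap R,Y\setminus R}\|$. For fixed $R$ the two index sets are independent. Hence $\mathbb E\|M_Y\|\le4\,\mathbb E\|M_{Y,Y'}\|$, where $Y'$ is an independent copy of $Y$.

Condition on $Y$ and apply Fact 5.4 to $\sum_{c\in Y'}M_{Y,c}M_{Y,c}^T$. This gives
$$\mathbb E\|M_{Y,Y'}\|^2\le2\,\mathbb E\|\Pi^{1/2}M_{\Omega,Y}\|^2+\ell\,\mathbb E\max_c\|M_{Y,c}\|^2.$$
The two random quantities on the right are the norms of
$$\sum_{c'\in Y}\Pi^{1/2}M_{\Omega,c'}M_{\Omega,c'}^T\Pi^{1/2}\qquad\text{and}\qquad\sum_{c'\in Y}\operatorname{diag}\big((M_{cc'}^2)_{c\in\Omega}\big).$$
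By (4), in both sums the mean and each summand have norm at most $\gamma^2$. So Fact 5.4 bounds both expectations by $(2+\ell)\gamma^2$, and therefore $\mathbb E\|M_Y\|\le4(2+\ell)\gamma$.

Finally, $\|M_{Y\cup Y_0}\|\le\|M_Y\|+2\|M_{Y_0,Y\cup Y_0}\|_F$. By (4), the Frobenius norm has second moment at most $|Y_0|(|Y_0|+1)\gamma^2$. ∎

The pieces are not chosen independently. To compare them with independent choices we use the non-uniform version of the Park–Pham theorem. Write $q^R=\prod_{c\in R}q_c$.

**Theorem 5.6 ([PP]; [PV, Theorem 1]).** *Let $\Omega$ be finite and nonempty, let $q\in(0,1)^\Omega$, and let $\mathcal B$ be an increasing family of subsets of $\Omega$. Suppose that $\sum_{R\in\mathcal G}q^R>1/2$ whenever every member of $\mathcal B$ contains a member of $\mathcal G$. If $Y$ contains each $c$ independently with probability at least $(4\log_2(2|\Omega|)+7)q_c$, then $\Pr[Y\in\mathcal B]>1/2$.*

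We need this for events of small probability. The maximal-set argument below is the one used for sunflowers [ALWZ].

**Lemma 5.7.** *Let $1\le|\Omega|\le e^{L^2}$, and let $X\subseteq\Omega$ be random with $\Pr[R\subseteq X]\le q^R$ for all $R$. Let $Y$ contain each $c$ independently with probability $12L^2q_c\in(0,1)$. If $\mathcal B$ is increasing and $\Pr[X\in\mathcal B]>e^{-L}$, then some $Y_0$ with $|Y_0|\le2L$ has $\Pr[Y\cup Y_0\in\mathcal B]>1/2$.*

**Proof:** Let $X'$ be $X$ conditioned on $\mathcal B$. Choose $Y_0$ maximal under inclusion subject to $\Pr[Y_0\subseteq X']\ge(2q)^{Y_0}$; the empty set qualifies. This probability is at most $e^Lq^{Y_0}$, so $|Y_0|\le2L$.

Let $X''$ be $X'\setminus Y_0$ conditioned on $Y_0\subseteq X'$. By maximality, $\Pr[R\subseteq X'']\le(2q)^R$ for every $R$. Also, $X''$ always lies in the increasing family $\mathcal B'=\{R:R\cup Y_0\in\mathcal B\}$. So if every member of $\mathcal B'$ contains a member of $\mathcal G$, a union bound gives $\sum_{R\in\mathcal G}(2q)^R\ge1$. Apply Theorem 5.6 to $\mathcal B'$ and $2q$. ∎

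**Proof of Theorem 5.1:** Let $\Omega$ be the set of clusters with $|c|\le s$ and $\|Bc\|\le W$, and let $X$ be the set of pieces that lie in $\Omega$. Then $|\Omega|\le e^{L^2}$. We may assume $\Omega$ is nonempty, since otherwise Claim 5.2 and Lemma 5.3 finish the proof.

Put $q_c=\delta^{|c|}$ and $p_c=12L^2q_c$. Pieces have disjoint supports inside $D$, so Lemma 2.2 gives $\Pr[R\subseteq X]\le q^R$.

Let $\Gamma_{cc'}=\langle Bc,Bc'\rangle$ for $c,c'\in\Omega$. Obtain $M$ from $\Gamma$ by zeroing the diagonal and all entries larger than $\gamma$ in absolute value. On the events of Claim 5.2 and Lemma 5.3, every piece lies in $\Omega$, and $G=M_X$ by (3). It therefore suffices to show $\Pr[\|M_X\|>1/8]\le e^{-L}$.

We check (4). The first condition holds by construction. By Cauchy–Schwarz, $(Bc)(Bc)^T\preceq|c|\sum_{j\in\operatorname{supp}c}B_jB_j^T$. So Lemma 2.4 gives
$$\sum_cp_c(Bc)(Bc)^T\preceq12L^2\Big(\sum_{k\ge1}2k(8\Delta)^{k-1}\delta^k\Big)BB^T\preceq96L^2\delta\Lambda\,I\preceq L^{-47}I.$$
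It follows that $\|\Pi^{1/2}\Gamma\Pi^{1/2}\|\le L^{-47}$ and $\sum_{c'}p_{c'}\Gamma_{cc'}^2\le L^{-47}W^2\le\gamma^2$. The latter bound gives the second condition.

For the third, let $E$ consist of the off-diagonal entries that were zeroed. The symmetric matrix $\Pi^{1/2}E\Pi^{1/2}$ has the same eigenvalues as $E\Pi$. The absolute row sums of $E\Pi$ are at most $\sum_{c'}p_{c'}\Gamma_{cc'}^2/\gamma\le L^{-38}$. Removing the diagonal changes $\Pi^{1/2}\Gamma\Pi^{1/2}$ by at most its own norm. Hence $\|\Pi^{1/2}M\Pi^{1/2}\|\le2L^{-47}+L^{-38}\le\gamma$.

By Lemma 5.5, every $Y_0$ with $|Y_0|\le2L$ satisfies
$$\mathbb E\|M_{Y\cup Y_0}\|\le(4L^2+4L+10)\cdot25L^{-3}\le1/16.$$
So $\Pr[\|M_{Y\cup Y_0}\|>1/8]\le1/2$. The family $\{R:\|M_R\|>1/8\}$ is increasing, and Lemma 5.7 completes the proof. ∎

## 6 Hardness below the threshold

We reduce from Ajtai's Short Integer Solution problem [Ajt]. Let $m=d^3$, and let $q$ be a prime in $[d^5,2d^5]$. In $\mathrm{SIS}_d$ we are given a uniform $H\in\{0,\dots,q-1\}^{d\times m}$. We must find a nonzero $v\in\mathbb Z^m$ with $Hv\equiv0\pmod q$ and $\|v\|\le d^4$.

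A polynomial-time algorithm that solves $\mathrm{SIS}_d$ with constant probability yields one that approximates the shortest independent vectors problem within $\operatorname{poly}(d)$ on every $d$-dimensional lattice [GPV, Proposition 5.7].

**Theorem 6.1.** *Let $d$ be large, $1\le\beta\le d$, and $\min(n,\kappa)\ge d^{17}e^{\beta/2}$. With one call to a $\frac12$-encoder for $\mathcal J(\beta,\kappa)$ and $\operatorname{poly}(n)$ further time, one can solve $\mathrm{SIS}_d$ with probability $\frac12-o(1)$.*

**Proof:** Let $p=\Pr[N(0,1)>\sqrt\beta]$ and $N=\lceil1/p\rceil$. The standard lower bound on the Gaussian tail gives $N\le6\sqrt\beta\,e^{\beta/2}$, so $mN\le n$. Choose $m$ disjoint groups of $N$ coordinates, and let $U$ be the $m\times n$ matrix that sums each group. Set
$$B=d\,HU,\qquad J=\beta I+B^TB.$$
Then $\|B\|^2\le d^2\cdot dmq^2\cdot N\le4d^{16}N$. For large $d$ this gives $\|J\|\le\kappa$, so $J\in\mathcal J(\beta,\kappa)$.

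Generate $x,z,r,h$ as in Section 2, run the encoder to get $\tilde x$, and output $U(x-\tilde x)/2$. Replacing $\tilde x$ by a true replica $x'$ changes the success probability by at most $\frac12$. So it suffices to show that the integer vector $v=U\omega$ is a solution with probability $1-o(1)$.

*It is short.* Wherever $x$ and $x'$ differ, one of them differs from $\operatorname{sign}z$. Hence $\mathbb E\|v\|_1\le2pmN\le4d^3$, and $\|v\|\le d^4$ except with probability $4/d$.

*It is in the kernel.* We have $2d\,Hv=g'-g$, where $g$ and $g'=r-Bx'$ are standard Gaussian vectors in $\mathbb R^d$. With probability $1-o(1)$, all their entries are less than $d$ in absolute value. Then $\|Hv\|_\infty<1$, so $Hv=0$.

*It is nonzero.* The pointwise minimum of the densities of $N(1,1/\beta)$ and $N(-1,1/\beta)$ has mass $2p$. So $z$ can be generated in two stages. First, erase each entry of $x$ independently with probability $2p$, obtaining $\hat z$. Then draw each erased entry from the normalized minimum, and each other entry from the normalized remainder of its density.

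Likewise, $r$ is generated from $HUx$. Thus $Ux'$ is a function of $\hat z$, $HUx$ and independent randomness. With $\hat z$ and that randomness fixed, it takes at most $(2qmN+1)^d=e^{O(d^2)}$ values.

Suppose $k$ groups contain an erasure. The erased entries are uniform, so given $\hat z$, no value of $Ux$ has probability above $2^{-k}$. Each group independently contains an erasure with probability at least $1-e^{-2}>\frac12$. Therefore
$$\Pr[v=0]\le e^{O(d^2)}\,\mathbb E\,2^{-k}\le e^{O(d^2)}(3/4)^{d^3}=o(1).\qquad∎$$

To obtain part 2 of Theorem 1.1, take $n=\lceil d^{34/(a\alpha)}\rceil$, $\kappa=n^a$ and $\beta=(2-\alpha)\ln\kappa$. Then $d^{17}e^{\beta/2}\le\kappa\le n$. Lemma 3.3 extends the hardness to denoising and evaluation at inverse polynomial accuracy. These instances are realized by $A=J^{1/2}$ and $\Sigma=I$, which the algorithm of [AGMS] learns in polynomial time. So they are easy to learn and hard to encode.

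A stronger assumption locates the threshold up to an additive $O(\ln\ln n)$. Suppose that, for some $c\in(0,1]$, $\mathrm{SIS}_d$ cannot be solved with probability $1/3$ in time $\exp(d^c)$. Take $n=\lfloor\exp(d^{c/3})\rfloor$ and $\kappa\le n$. Theorem 6.1 then excludes $\frac12$-encoders running in time $n^{O(\ln n)}$ when
$$1\le\beta\le2\ln\kappa-C'\ln\ln n,$$
where $C'$ depends only on $c$. Theorem 3.2 with $\alpha=1/\ln n$ supplies one when $\beta\ge2\ln\kappa+C'\ln\ln n$.

## Conclusions

For inference on typical samples of noisy binary ICA, the tolerable noise is governed by the condition number, with a threshold at $\beta=2\ln\kappa$. Our bounds leave an additive window of order $\ln\ln n$. In particular, we do not know whether a constant signal-to-noise ratio suffices when $\kappa$ is constant. We also do not know whether the exponent $O(1/\alpha)$ is necessary near the threshold.

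## References

[AGMS] S. Arora, R. Ge, A. Moitra, S. Sachdeva. Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders. arXiv:1206.5349.

[Ajt] M. Ajtai. Generating hard instances of lattice problems. STOC 1996.

[ALWZ] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 2021.

[BER] A. Bandeira, A. El Alaoui, A. Rödder. Mixing of Glauber dynamics on high overlap Gibbs measures. arXiv:2607.06813.

[BH] J. Bruna, J. Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745.

[BT] J. Bourgain, L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 1987.

[EEGP] A. El Alaoui, R. Eldan, R. Gheissari, A. Piana. Fast relaxation of the random field Ising dynamics. arXiv preprint, 2023.

[EKZ] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. arXiv:2007.08200.

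[GJPPX] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML 2024.

[GKK] A. Galanis, A. Kalavasis, A. V. Kandiros. On sampling from Ising models with spectral constraints. RANDOM 2024.

[GPV] C. Gentry, C. Peikert, V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. STOC 2008, full version.

[GS] A. Galanis, D. Štefankovič. Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416.

[HMRW] B. Huang, S. Mohanty, A. Rajaraman, D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. STOC 2025.

[JS] M. Jerrum, A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 1989.

[JVV] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 1986.

[KSTZ] S. Kumar, P. Sarkar, K. Tian, Y. Zhu. Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

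[MW] A. Montanari, Y. Wu. Posterior sampling in high dimension via diffusion processes. arXiv:2304.11449.

[Pap] D. Papailiopoulos. Polynomial-time MIMO detection at the maximum-likelihood threshold. arXiv:2609.19405.

[PP] J. Park, H. T. Pham. A proof of the Kahn–Kalai conjecture. arXiv:2203.17207.

[PV] B. Park, J. Vondrák. A simple proof of the non-uniform Kahn–Kalai conjecture. arXiv:2306.12576.

[Tro08] J. Tropp. Norms of random submatrices and sparse approximation. *C. R. Math. Acad. Sci. Paris*, 2008.

[Tro15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[Ver] S. Verdú. Computational complexity of optimum multiuser detection. *Algorithmica*, 1989.
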